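# Ties Between Arms Set the Price of Best-of-Both-Worlds Learning with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits with unit switching costs, and ask how well a learner can do on i.i.d. losses while keeping minimax regret, up to a constant, against an oblivious adversary. The known bounds are of order $\log (T)/\Delta^2$ and $T^{1/3}/\Delta$, and both require a unique best arm. We give a learner whose regret is $O(\sum_i \log (T)/\Delta_i)$ when the best arm is unique, which is the optimal order even without switching costs or an adversary. With $m\ge2$ best arms, logarithmic regret is impossible: the optimal order is $(m-1)T/V$, where $V$ is the minimax regret, that is, about $T^{1/3}$. Both statements come from one formula. A learner with worst-case regret $R$ must make order $\sum_i\int_0^T dt/(R+\Delta_i t)$ switches on every i.i.d. instance with mean losses bounded away from zero, where the sum omits a single best arm. Our learner meets this bound up to a constant.

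## 1 INTRODUCTION

A best-of-both-worlds bandit algorithm has minimax regret against an adversary and logarithmic regret on i.i.d. losses, without being told which it faces (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Wei and Luo, 2018; Zimmert and Seldin, 2021). When changing arms is free, the two goals are compatible. They remain so when several arms are optimal (Ito, 2021; Jin et al., 2023), so uniqueness of the best arm is usually viewed as a technical convenience.

Here every change of arm costs one unit. For $K$ arms and $T$ rounds, each world is well understood in isolation. Against an oblivious adversary, the minimax regret $V$ is $K^{1/3}T^{2/3}$ up to a logarithmic factor (Arora et al., 2012; Dekel et al., 2014; Gan, 2026). On i.i.d. losses with gaps $\Delta_i$, switching costs are negligible, and the rate $\sum_i\log(T)/\Delta_i$ of Lai and Robbins (1985) is attainable (Agrawal et al., 1988). Two questions arise for a learner that must handle both worlds:

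$$\text{(i) Is the rate }\textstyle\sum_i \log (T)/\Delta_i\text{ still attainable?}\qquad \text{(ii) Must the best arm be unique?}$$

These go back to Rouyer et al. (2021). For fixed $K$ and a unique best arm with gap $\Delta$, they combined adversarial regret $O(T^{2/3})$ with stochastic regret $O(T^{1/3}/\Delta)$. Amir et al. (2022) obtained $O(\min\{\log (T)/\Delta^2,\,T^{2/3}\})$, again for a unique best arm. Both bounds hold for *stochastically constrained* losses, whose means may drift provided the gaps stay fixed. In that larger model, Amir et al. show that $1/\Delta^2$ is unavoidable up to logarithms. Their lower bound does not cover i.i.d. losses.

We answer both questions.

- With a unique best arm, one learner has adversarial regret $O(V)$ and i.i.d. regret $O(\sum_i\log (T)/\Delta_i)$. Its regret is also $O(\sqrt{KT\log T})$ on every i.i.d. instance, where the earlier bounds give only $T^{2/3}$ (Theorem 2 and Corollary 1).

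- With $m\ge2$ best arms, every learner with adversarial regret $O(V)$ pays order $(m-1)T/V$ in switching costs (Theorem 1). Our learner matches this.

The table gives the optimal regret for fixed $K$, among learners with near-minimax adversarial regret. The notation $\widetilde\Theta$ hides powers of $\log T$.

| | unique best arm | tied best arms |
|---|---|---|
| i.i.d. | $\Theta(\sum_i\log (T)/\Delta_i)$, Corollary 1 | $\widetilde\Theta(T^{1/3})$, Corollary 1 |
| stochastically constrained | $\widetilde\Theta(\min\{\Delta^{-2},T^{2/3}\})$, Amir et al. | $\widetilde\Theta(T^{2/3})$, Theorem 3 |

The first row has a simple explanation. By time $t$, a good learner leads arm $i$ by about $\Delta_it$. If it is allowed regret $R$, it can ignore that arm for about $R+\Delta_it$ rounds, and no longer. A suboptimal arm can therefore be visited less and less often. A tied arm never gives the learner a lead, so it must be visited about every $R$ rounds until the end.

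The main work is to show that so few visits suffice. The learner has to protect itself against every adversarial sequence, without spending a logarithmic factor on confidence at each visit. We do this with short randomized audits whose frequency follows a multiplicative rule.

**Paper Outline.** Section 2 fixes the model. Section 3 states the results and describes the procedure, and Section 4 contains the analysis. Theorem 3 is proved in the appendix.

## 2 PROBLEM SETTING

There are $K\ge2$ arms and a known horizon $T\ge3$. In round $t$ the learner picks $A_t\in[K]$ and observes only its loss $\ell_{t,A_t}$, where $\ell_t\in[0,1]^K$. The number of switches up to time $t$ is $S_t=\#\{2\le s\le t:A_s\ne A_{s-1}\}$. We write $L=\lceil\log T\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Robust Learners

**Definition 1.** The **regret** of a learner is
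$$\mathrm{Reg}=\max_{i\in[K]}\ \mathbb E\Big[\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i})+S_T\Big].$$
The learner is **$R$-robust** if $\mathrm{Reg}\le R$ on every deterministic loss sequence. The **minimax regret** $V$ is the infimum of the $R$ for which such a learner exists.

**Remark 1.** By conditioning, an $R$-robust learner has regret at most $R$ on any random sequence independent of its coins. The same bound holds over fewer than $T$ rounds, as one sees by padding the sequence with zeros.

For $K\le T$ it is known that
$$c\,K^{1/3}T^{2/3}/\log T\ \le\ V\ \le\ C\,K^{1/3}T^{2/3}.\tag{1}$$
The lower bound is due to Dekel et al. (2014). For the upper bound see Arora et al. (2012) and Rouyer et al. (2021). Gan (2026) recently improved the dependence on $T$ in the upper bound to $(T/\log T)^{2/3}$. We state results in terms of $V$ itself, so they inherit this improvement.

### 2.2 Stochastic Instances

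**Definition 2.** In a **stochastic instance** the vectors $\ell_t$ are i.i.d. with means $\mu_1\le\mu_2\le\dots\le\mu_K$. This ordering is used only in the analysis. The gaps are $\Delta_i=\mu_i-\mu_1$, and $m$ is the number of arms with $\Delta_i=0$.

More generally, losses are *stochastically constrained* if they are independent across rounds and the differences $\mathbb E[\ell_{t,i}-\ell_{t,j}]$ do not depend on $t$.

**Definition 3.** The **monitoring cost** of a stochastic instance at level $R$ is
$$\Phi_R=\sum_{i=2}^K\varphi_R(\Delta_i),\qquad \varphi_R(\Delta)=\int_0^T\frac{dt}{R+\Delta t}=\begin{cases}\frac1\Delta\log\big(1+\frac{\Delta T}{R}\big),&\Delta>0,\\ T/R,&\Delta=0.\end{cases}$$

The sum leaves out one optimal arm and keeps the other $m-1$. Let $\psi_i=\min\{T/R,1/\Delta_i\}$. For $1\le R\le T$, the inequality $\log(1+x)\ge\frac12\min\{x,1\}$ gives
$$1\le\psi_i\le2\varphi_R(\Delta_i),\qquad\text{and hence}\qquad K\le4\Phi_R.\tag{2}$$
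Also, $\Phi_{aR}\ge\Phi_R/a$ for all $a\ge1$.

## 3 OVERVIEW OF RESULTS

### 3.1 Robust Learners Must Keep Switching

**Theorem 1.** *Let $R\ge1$. On every stochastic instance with $\mu_1T\ge5R$, every $R$-robust learner satisfies*
$$\mathrm{Reg}\ \ge\ \mathbb E S_T\ \ge\ \frac{\mu_1}{40}\,\Phi_R .$$

The bound holds instance by instance, so it applies even to a learner designed for the instance at hand. Since $\Phi_R\ge(m-1)T/R$, a single tie with $\mu_1>0$ rules out logarithmic regret whenever $R\le T^{\beta}$ for a fixed $\beta<1$.

The proof improves an arm during a window in which the learner ignores it. This device is familiar from Garivier and Moulines (2011) and Auer and Chiang (2016).

**Remark 2.** Some dependence on $\mu_1$ is necessary. Consider a learner that stays on each arm in turn until it sees a positive loss, and runs an $R$-robust learner once all arms have shown one. It is $(R+2K)$-robust, and it switches fewer than $K$ times when $\mu_1=0$.

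### 3.2 Upper-Bounds

The procedure takes a target $R$ and any learner that attains it.

**Assumption 1.** An $R$-robust learner $\mathcal B$ is given, and
$$\max\big\{K^{2/5}T^{3/5},\ \sqrt{KLT}\big\}\le R\le T/L.$$

By (1), the choice $R=2V$ is allowed as soon as $T\ge CK\log^{15}T$.

#### 3.2.1 An Auditing Procedure

Let $B$ be the power of two in $[T/R,2T/R)$, and let $W=2B$. Since $KL\ge4$, we have
$$W<4T/R\le R\le T/2.\tag{3}$$
We split the horizon into a warm-up of $T_0\in[W,2W)$ rounds, followed by *frames* $I_1,\dots,I_F$ of $W$ rounds each.

Algorithm 1 gives most rounds to Algorithm 2, a batched form of successive elimination (Even-Dar et al., 2006). Algorithm 2 is paused during the other rounds and does not see their losses. It maintains a *reference level* $\theta$, meant to lie slightly below $\mu_1$, and an *audit length* $b_i$ for each arm.

---

**Algorithm 1: Audited learner**

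1. Set $p_i=16W/R$ for all $i$. Give the warm-up rounds to Algorithm 2.
2. For $f=1,\dots,F$:
   - *Check.* Let $Z_{f-1}$ be the number of switches so far, plus $\sum_{e<f}\sum_{t\in I_e}(\ell_{t,A_t}-\theta_e)$. If $Z_{f-1}>30R$ or $\sum_ip_i>1$, **hand over**: play all remaining rounds with a fresh copy of $\mathcal B$.
   - *Freeze.* Let $\theta_f$ and $b_{f,i}$ be the current values of $\theta$ and $b_i$.
   - *Draw.* Select at most one arm, each arm $i$ with probability $p_i$. If $i$ is selected, cut $I_f$ into intervals of length $b_{f,i}$ and choose one uniformly at random.
   - *Play.* Play the selected arm, if any, on the chosen interval. This is an **audit**. Give all other rounds of $I_f$ to Algorithm 2.
   - *Update.* If arm $i$ was audited, with average loss $\bar y$, set
   $$p_i\leftarrow \frac{p_i}{1+(\bar y-\theta_f)/16}.$$

---

**Algorithm 2: Elimination subroutine**

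1. Make all arms active. Set $\theta=-1/B$, and $b_i=B$ for all $i$.
2. For epochs $r=1,2,\dots$, with $\varepsilon_r=2^{-r}$:
   - Play each active arm $i$ in turn for a *block* of $4^rL$ steps. Let $\hat\mu_{r,i}$ be the average loss in the block.
   - Let $\hat\mu^*_r$ be the smallest of these averages. Set $\theta=\max\{\hat\mu_r^*-\varepsilon_r,0\}-1/B$.
   - Deactivate each active arm $i$ with $\hat\mu_{r,i}>\hat\mu_r^*+3\varepsilon_r$, and set $b_i=\min\{B,2^r\}$ for it.

---

The updates in Algorithm 2 take effect right after the last step of the epoch. On any loss sequence, $b_i$ divides $W$ and $\theta\in[-1,1]$. Thus $\bar y-\theta_f\in[-1,2]$, and each $p_i$ stays positive.

The quantity $16W/p_i$ is an unbiased estimate of $R$ plus the cumulative excess loss of arm $i$ over the reference level. It is always positive, so in expectation no arm beats the reference level by more than $R$. The check on $Z$ keeps the learner's own cost within $O(R)$ of the same level. Robustness follows, with no concentration argument.

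Stationarity is needed only to show that audits are rare. On i.i.d. losses, an audit of length about $1/\Delta_i$ costs $O(1)$, and its average has variance $O(\Delta_i)$. That is small enough for $p_i$ to shrink in expectation by a factor $1-c\Delta_i$ per audit.

Several ingredients have precedents. Testing a stochastic algorithm and falling back on an adversarial one is due to Bubeck and Slivkins (2012). Auer and Chiang (2016) use the lead over a bad arm to pay for rare tests, and test more often when suspicious. Amir et al. (2022) fall back once a switching budget is spent. Adding importance-weighted losses to $1/p_i$ is the log-barrier update (Foster et al., 2016; Wei and Luo, 2018). What we add is to run this update against an estimated reference level, on audits whose length is matched to the gap.

#### 3.2.2 Rates for Stochastic Instances

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $38R$-robust. On every stochastic instance it satisfies $\mathbb E S_T\le C\Phi_R$ and*
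$$\mathrm{Reg}\ \le\ C\min\Big\{\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i},\ \sqrt{KT\log T}\Big\}+C\,\Phi_R .$$

Suppose $\mu_1\ge1/4$ and $R\le T/760$. Then Theorem 1 shows that no $38R$-robust learner switches less often than Algorithm 1 by more than a constant factor. At the minimax level we obtain the following.

**Corollary 1.** *If $T\ge CK\log^{15}T$, there is a $76V$-robust learner that satisfies, on every stochastic instance,*
$$\mathrm{Reg}\le C\min\Big\{\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}+\frac{(m-1)T}{V},\ \sqrt{KT\log T}\Big\}.$$
*Conversely, fix $a\ge1$ and a stochastic instance with $\mu_1\ge1/4$. For all large $T$, every $aV$-robust learner has*
$$\mathrm{Reg}\ge c\Big(\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}+\frac{(m-1)T}{aV}\Big).$$

*Proof.* Apply Theorem 2 with $R=2V$. We have $\varphi_R(\Delta)\le\log(1+T)/\Delta$ for $\Delta>0$, $\varphi_R(0)=T/R$, and $\Phi_R\le KT/R\le\sqrt{KT}$. For the converse, apply Theorem 1 with $R=aV$. By (1), for large $T$ its hypotheses hold and $\log(1+\Delta_iT/R)\ge\frac14\log T$ for every positive gap. ∎

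### 3.3 Ties without Stationarity

If the means may drift together, a tie is almost as costly as the worst case.

**Theorem 3.** *Let $R\le T/64$ and $h=\lfloor\log_2T\rfloor+1$. For every $R$-robust learner there is a deterministic loss sequence, with $\ell_{t,2}=\ell_{t,1}$ and $\ell_{t,i}=\ell_{t,1}+1/4$ for all $t$ and all $i\ge3$, on which*
$$\mathrm{Reg}\ge\mathbb E S_T\ge\frac{T^2}{2^{15}h^2R^2}-1.$$

Such a sequence is stochastically constrained. For $R=O(T^{2/3})$ the bound is $\Omega(T^{2/3}/\log^2T)$, so uniqueness cannot be dropped from the guarantees of Rouyer et al. (2021) or Amir et al. (2022). The proof is a short adaptation of the construction of Dekel et al. (2014).

## 4 ANALYSIS

### 4.1 Proof of Theorem 1

#### 4.1.1 Improving an Ignored Arm

**Proposition 1.** *Fix an $R$-robust learner and a stochastic instance with $\mu_1>0$. For every arm $i$ and all integers $t\ge0$, $n\ge1$ with $t+n\le T$,*
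$$\mathbb P\big(A_s\ne i\text{ for all }t<s\le t+n\big)\le\frac{R+\Delta_it}{\mu_1n}.$$

*Proof.* Call this probability $q$. Form $\ell'$ from $\ell$ by setting the loss of arm $i$ to zero in rounds $t+1,\dots,t+n$, and setting all losses to zero afterwards. Run the learner on $\ell$ and on $\ell'$ with the same coins. Up to round $t+n$, the two runs choose the same arms until arm $i$ has been played inside the window. So the event has probability $q$ under $\ell'$ too.

Consider the regret against arm $i$ under $\ell'$. Each of the first $t$ rounds contributes at least $\mu_1-\mu_i=-\Delta_i$ in expectation. Each round $s$ of the window contributes at least $\mu_1\mathbb P(A_s\ne i)\ge\mu_1q$, since $\ell'_s$ is independent of $A_s$. The later rounds and the switches contribute a nonnegative amount. By Remark 1, $R\ge\mu_1nq-\Delta_it$. ∎

#### 4.1.2 Establishing the Lower-bound

Fix $i\ge2$. Define windows $(t_j,t_{j+1}]$ by $t_0=0$ and
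$$t_{j+1}-t_j=\big\lceil4(R+\Delta_it_j)/\mu_1\big\rceil\le5(R+\Delta_it_j)/\mu_1 .$$
Let $M_i$ be the number of windows contained in $(0,T]$. The hypothesis $\mu_1T\ge5R$ gives $M_i\ge1$. The first $M_i+1$ windows cover $(0,T]$, and each contributes at most $5/\mu_1$ to the integral defining $\varphi_R(\Delta_i)$. Therefore $M_i\ge\mu_1\varphi_R(\Delta_i)/10$.

Consider one of the $M_i$ windows. By Proposition 1, arm $i$ is absent from it with probability at most $1/4$, and so is arm 1. Both are thus played with probability at least $1/2$. In that case the window contains two consecutive rounds of which exactly one uses arm $i$.

So the expected number of switches to or from arm $i$ is at least $M_i/2$. Each switch involves two arms, and hence
$$\mathbb E S_T\ge\frac14\sum_{i\ge2}M_i\ge\frac{\mu_1}{40}\Phi_R.$$
Finally, $\mathrm{Reg}=\mathbb E\sum_t\Delta_{A_t}+\mathbb E S_T\ge\mathbb E S_T$. ∎

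### 4.2 Proof of Theorem 2

Let $J$ be the number of frames played before the handover, with $J=F$ if there is none, and let $\tau=T_0+JW$. Write $p_{f,i}$ for the value of $p_i$ after $f-1$ frames. Whether frame $f$ is played is determined before it starts, and so are $p_{f,i}$, $\theta_f$ and $b_{f,i}$.

#### 4.2.1 Adversarial Losses

**Proposition 2.** *Algorithm 1 is $38R$-robust.*

*Proof.* Fix a deterministic loss sequence and an arm $i$. Put $D_f=16W/p_{f,i}$, so that $D_1=R$ and $D_f>0$. If arm $i$ is audited in frame $f$, then
$$D_{f+1}-D_f=\frac{W}{p_{f,i}}(\bar y-\theta_f).$$
Otherwise $D_{f+1}=D_f$.

Condition on the history before a played frame $f$. The audit occurs with probability $p_{f,i}$, and its interval is uniform over a partition of $I_f$ into equal parts. The conditional mean of $D_{f+1}-D_f$ is therefore $\sum_{t\in I_f}(\ell_{t,i}-\theta_f)$. Summing over the played frames,
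$$0\le\mathbb E D_{J+1}=R+\mathbb E\sum_{f\le J}\sum_{t\in I_f}(\ell_{t,i}-\theta_f).\tag{4}$$

Next, $Z_J\le33R$ always. If $J\ge1$, then $Z_{J-1}\le30R$, and one frame adds at most $3W\le3R$. If $J=0$, then $Z_0\le T_0\le2R$. By the definition of $Z_J$,
$$\sum_{t\le\tau}(\ell_{t,A_t}-\ell_{t,i})+S_\tau\le T_0+Z_J-\sum_{f\le J}\sum_{t\in I_f}(\ell_{t,i}-\theta_f).$$
By (4), the right side has expectation at most $2R+33R+R$. A handover adds at most one switch and, by Remark 1, expected regret at most $R$. The total is at most $37R+1\le38R$. ∎

#### 4.2.2 Stochastic Losses

Fix a stochastic instance. Up to time $\tau$, both the arm played in round $t$ and the purpose of the round are chosen independently of $\ell_t$. We may therefore generate the observations from two independent i.i.d. stacks per arm, one read by Algorithm 2 and the other by the audits. This does not change the law of the learner's history (cf. Lattimore and Szepesvári, 2020, Section 4.6).

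In this representation, $\hat\mu_{r,i}$ is the average of a fixed segment of the elimination stack of arm $i$. Define the event
$$\xi=\big\{|\hat\mu_{r,i}-\mu_i|\le\varepsilon_r\text{ for all }i\text{ and all }r\ge1\text{ with }4^rL\le T\big\}.$$
There are at most $KL\le T$ such pairs $(r,i)$. Hoeffding's inequality gives $\mathbb P(\xi^c)\le2Te^{-2L}\le2/T$. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given a realization of the elimination stacks that lies in $\xi$.

Split the cost before the handover as
$$\sum_{t\le\tau}\Delta_{A_t}+S_\tau=G+H.$$
Here $G$ sums the gaps over the rounds of Algorithm 2, and $H$ is $S_\tau$ plus the sum of the gaps over audit rounds. The next two propositions use Lemmas 1 and 2, which are proved in Section 4.2.3.

**Proposition 3.** *On $\xi$,*
$$G\le\min\Big\{\sum_{i:\Delta_i>0}\frac{134L}{\Delta_i},\ 12\sqrt{KLT}\Big\}\qquad\text{and}\qquad\mathbb E'H\le C\Phi_R.$$

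*Proof.* **Elimination rounds.** Let $N_i$ be the number of times Algorithm 2 plays arm $i$. By Lemma 1(a), an arm played in epoch $r$ has $2^r\Delta_i\le10$. Summing its block lengths gives $\Delta_i^2N_i\le\frac43\cdot100L\le134L$. This proves the first bound on $G$. The second follows from $\Delta_iN_i\le\sqrt{134LN_i}$ and the Cauchy–Schwarz inequality.

**Gaps paid in audits.** Call frame $f$ *early for $i$* if $fW\Delta_i^2\le275KL$. This is a deterministic property. If $F_i$ is the number of such frames, then
$$F_iW\le\min\{T,\ 275KL/\Delta_i^2\},\qquad\text{so}\qquad\Delta_iF_iW\le\sqrt{275KLT}\le17R.\tag{5}$$
By Lemma 2(a), any given arm is audited at most $16F_iW/R$ times in these frames, in expectation. An audit lasts at most $B\le2T/R$ rounds. The audits of arm $i$ in its early frames thus have expected gap cost at most
$$\frac{32T}{R^2}\,\Delta_iF_iW\le32\min\Big\{\frac{17T}{R},\ \frac{275KLT}{R^2\Delta_i}\Big\}\le C\psi_i .$$
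In any later frame, Lemma 1(b) shows that arm $i$ is inactive and that its audit has gap cost at most 10. By Lemma 2(a), these audits cost at most $600\varphi_R(\Delta_i)$ in expectation. Audits of arm 1 have no gap cost. Summing over $i\ge2$ and using (2) gives $C\Phi_R$.

**Switches.** The rounds up to $\tau$ that use an arm other than 1 split into segments of two kinds: audits of such arms, and uninterrupted pieces of their blocks. Every switch occurs at an end of a segment. So $S_\tau$ is at most twice the number of segments.

Arm $i$ has a block in epoch $r$ only if $2^r\Delta_i\le10$ and $4^{r-1}\le T$. It therefore has at most $\min\{10/\Delta_i,2L\}\le10\psi_i$ blocks, where we used $L\le T/R$.

An audit of an arm other than 1 adds at most two segments: the audit itself, and one more piece of the block it interrupts.

An audit of arm 1 adds at most one segment, and only if it interrupts a block of some arm $j\ge2$. Then $j$ was active at the start of the frame. By Lemma 1(b) the frame is early for $j$, and hence early for arm 2. By (5), the expected number of these audits is at most $16F_2W/R\le272\psi_2$.

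Combining the three counts with Lemma 2(a) and (2),
$$\mathbb E'S_\tau\le2\Big(10\sum_{i\ge2}\psi_i+120\,\Phi_R+272\,\psi_2\Big)\le C\Phi_R.\qquad∎$$

**Proposition 4.** *The probability of a handover is at most $C\Phi_R/R$.*

*Proof.* The sums $\sum_{T_0<s\le t}(\ell_{s,A_s}-\mu_{A_s})$ form a martingale, and each increment lies in a predictable interval of length one. By the maximal Azuma–Hoeffding inequality, the probability that any of these sums exceeds $R$ is at most $e^{-2R^2/T}\le1/T$.

Suppose that none does and that $\xi$ holds. For every $f\le J$, Lemma 1(c) and the bound $G\le12R$ give
$$Z_f\le R+G+H+\sum_{e\le f}W(\mu_1-\theta_e)\le28R+H.$$
So $Z_f>30R$ forces $H>R$. By Proposition 3 and Markov's inequality, $\mathbb P'(H>R)\le C\Phi_R/R$.

The other cause of a handover is $\sum_ip_i>1$, which Lemma 2(b) controls. Altogether,
$$\mathbb P(\text{handover})\le\frac3T+\frac{C\Phi_R}{R}+\Big(\frac{64KT}{R^2}\Big)^3 .$$
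Since $R^5\ge K^2T^3$, the last term is at most $64^3K/R$. The claim now follows from (2). ∎

*Proof of Theorem 2.* Robustness is Proposition 2. On a stochastic instance, the losses after a handover are independent of the past. By Remark 1, the gaps and switches paid from then on have conditional expectation at most $R+1$. Also, $G+H\le2T$ always. Hence
$$\mathrm{Reg}\le\mathbb E[(G+H)\mathbf 1_\xi]+2T\,\mathbb P(\xi^c)+(R+1)\,\mathbb P(\text{handover}).$$
Since gaps are nonnegative, the same bound without $G$ holds for $\mathbb E S_T$. Propositions 3 and 4, together with (2), complete the proof. ∎

#### 4.2.3 Supporting Lemmas

**Lemma 1.** *Put $\varepsilon_0=1$. On $\xi$ the following hold.*

*(a) Arm 1 stays active. An arm that is active after $r\ge0$ completed epochs has $\Delta_i\le5\varepsilon_r$. An arm deactivated at the end of epoch $r$ has $\Delta_i>\varepsilon_r$.*

*(b) For every played frame $f$ and every arm $i$,*
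$$\max\{\Delta_i,\ 1/b_{f,i}\}\le\mu_i-\theta_f\le2.$$
*If $i$ is active at the start of frame $f$, then $fW\Delta_i^2\le275KL$. If it is inactive, then $\Delta_ib_{f,i}\le10$.*

*(c) $\sum_{f\le J}W(\mu_1-\theta_f)\le15R$, and every term is positive.*

*Proof.* (a) Suppose arm 1 is active in a completed epoch $r$. On $\xi$ we then have $|\hat\mu_r^*-\mu_1|\le\varepsilon_r$. So $\hat\mu_{r,i}-\hat\mu^*_r$ is within $2\varepsilon_r$ of $\Delta_i$ for every active arm $i$. Comparing with the threshold $3\varepsilon_r$ gives all three claims by induction on $r$. The case $r=0$ is trivial.

(b) Suppose $r$ epochs are complete at the start of frame $f$. The estimate in (a) gives
$$1/B\le\mu_1-\theta_f\le2\varepsilon_r+1/B,\tag{6}$$
and this also holds for $r=0$. Thus $\mu_i-\theta_f\ge\Delta_i+1/B$. If $b_{f,i}<B$, then arm $i$ was deactivated in an epoch $s$ with $b_{f,i}=2^s$, so $\Delta_i>1/b_{f,i}$. The upper bound on $\mu_i-\theta_f$ follows from $\theta_f\ge-1$.

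An arm deactivated in epoch $s$ has $\Delta_i\le5\varepsilon_{s-1}$ and $b_{f,i}\le2^s$. Hence $\Delta_ib_{f,i}\le10$.

Algorithm 2 receives the warm-up and at least half of every frame. It has therefore made at least $fW/2$ steps before frame $f$. It has not completed epoch $r+1$, so $fW/2\le KL\sum_{s\le r+1}4^s\le\frac{16}3KL\,4^r$. This yields
$$\varepsilon_r^2\le\frac{11KL}{fW}.\tag{7}$$
Combined with (a), it proves the claim about active arms.

(c) Positivity is in (6). By (6), (7) and $\sum_{f\le F}f^{-1/2}\le2\sqrt F$, the sum is at most $4\sqrt{11KLT}+T/B\le14R+R$. ∎

**Lemma 2.** *Under $\mathbb P'$ the following hold.*

*(a) Arm $i$ is audited in any given frame with probability at most $16W/R$. Its expected total number of audits is at most $60\varphi_R(\Delta_i)$.*

*(b) The probability that some check finds $\sum_ip_i>1$ is at most $(64KT/R^2)^3$.*

*Proof.* Condition on the history before a played frame $f$, and on arm $i$ being selected. Let $g=\mu_i-\theta_f$ and $z=(\bar y-\theta_f)/16\ge-1/16$. The audit reads $b_{f,i}$ fresh samples. By Lemma 1(b), $\operatorname{Var}\bar y\le1/(4b_{f,i})\le g/4$ and $0<g\le2$. With all expectations conditional,
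$$\mathbb E'z=\frac g{16},\qquad\mathbb E'z^2\le\frac{g^2+g/4}{256}\le\frac{9g}{1024}.$$
The second derivative of $(1+z)^{-3}$ is at most 18 for $z\ge-1/16$. So $(1+z)^{-3}\le1-3z+9z^2$. Taking expectations, and then applying Jensen's inequality,
$$\mathbb E'(1+z)^{-3}\le1-\frac g{10},\qquad\mathbb E'(1+z)^{-1}\le\Big(1-\frac g{10}\Big)^{1/3}\le1-\frac{\Delta_i}{30}.\tag{8}$$

(a) Let $q_f=p_{f,i}$ if frame $f$ is played, and $q_f=0$ otherwise. Then $x_f=\mathbb E'q_f$ is the probability that arm $i$ is audited in frame $f$. By (8), the conditional mean of $q_{f+1}$ given the history before frame $f$ is at most $q_f-\Delta_iq_f^2/30$. Jensen's inequality gives
$$x_{f+1}\le x_f-\frac{\Delta_ix_f^2}{30}\le\frac{x_f}{1+\Delta_ix_f/30}.$$
The right side is increasing in $x_f$, and $x_1\le16W/R$. By induction,
$$x_f\le\Big(\frac R{16W}+\frac{(f-1)\Delta_i}{30}\Big)^{-1}\le\frac{30W}{R+(f-1)W\Delta_i}\le60\int_{(f-1)W}^{fW}\frac{dt}{R+\Delta_it},$$
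where the last step uses $W\Delta_i\le R$. The first inequality gives $x_f\le16W/R$. Summing over $f$ gives the bound on the total.

(b) Let $Q_f=\sum_jp_{f,j}$. If arm $i$ is audited in frame $f$, put $w=p_{f,i}/Q_f\in[0,1]$. By convexity of the cube,
$$Q_{f+1}^3=Q_f^3\big(1-w+w(1+z)^{-1}\big)^3\le Q_f^3\big(1-w+w(1+z)^{-3}\big).$$
If no arm is audited, $Q_{f+1}=Q_f$. So by (8), $Q^3_{\min\{f,J+1\}}$ is a nonnegative supermartingale. A check that finds $\sum_ip_i>1$ causes a handover, and then $Q_{J+1}>1$. By Markov's inequality and (3), this has probability at most $Q_1^3=(16KW/R)^3\le(64KT/R^2)^3$. ∎

## 5 CONCLUSION

With a unique best arm, switching costs do not prevent a single learner from having the optimal order of regret in both worlds. With tied best arms they do, and each additional best arm costs order $T/R$. In both cases the number of switches is governed by the monitoring cost $\Phi_R$.

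Our procedure needs the horizon, and we have not tried to optimize constants. The upper and lower bounds on switches differ by a factor of order $\mu_1$, so they do not settle the case of very small losses. It would also be interesting to find the analogue of $\Phi_R$ for feedback graphs, where the adversarial rates with switching costs are now known (Cesa-Bianchi et al., 2026).

## APPENDIX: PROOF OF THEOREM 3

**Construction.** We use the multi-scale random walk of Dekel et al. (2014). Let $\rho(t)=t-2^j$, where $2^j$ is the largest power of two dividing $t$. Set $U_0=0$ and $U_t=U_{\rho(t)}+\zeta_t$, with $\zeta_t$ i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma^2=1/(128h)$. Two properties are needed.

- Each $U_t$ is a sum of at most $h$ of the variables $\zeta_s$. By Chebyshev's inequality, $\mathbb P(|U_t|>1/4)\le1/8$.
- Each round lies in at most $h$ of the intervals $(\rho(t),t]$, $t\le T$, because intervals with the same $j$ are disjoint.

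Let $\epsilon=8R/T\le1/8$, and let $\mathrm{clip}$ denote projection onto $[0,3/4]$. For $\chi\in\{0,1,2\}$ define
$$\ell_{t,i}=\mathrm{clip}\big(\tfrac38+U_t-\epsilon\mathbf 1\{i=\chi\}\big)+\tfrac14\mathbf 1\{i\ge3\}.$$
For $\chi=0$, every realization has the form required by the theorem.

The learner's observation in round $t$ is a fixed function of $A_t$ and $Y_t=U_t-\epsilon\mathbf 1\{A_t=\chi\}$. Let $\mathbb P_\chi$ be the joint law of its coins and $Y_1,\dots,Y_T$. Choose $\chi\in\{1,2\}$ with $\sum_t\mathbb P_0(A_t\ne\chi)\ge T/2$.

**Robustness forces the two laws apart.** In environment $\chi$, arm $\chi$ is best in every round. It is best by at least $\epsilon$ whenever $|U_t|\le1/4$. By Remark 1,
$$R\ge\epsilon\sum_t\Big(\mathbb P_\chi(A_t\ne\chi)-\frac18\Big)\ge\epsilon T\Big(\frac38-\mathrm{TV}(\mathbb P_0,\mathbb P_\chi)\Big).$$
Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_\chi)\ge1/4$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)\ge1/8$.

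**Separating the laws requires switches.** Put $e_t=\mathbf 1\{A_t=\chi\}$, with $e_0=0$ and $Y_0=0$. Given the coins and $Y_1,\dots,Y_{t-1}$, the variable $Y_t$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{\rho(t)}$ under $\mathbb P_0$, and $Y_{\rho(t)}-\epsilon(e_t-e_{\rho(t)})$ under $\mathbb P_\chi$.

If $e_t\ne e_{\rho(t)}$, then $(\rho(t),t]$ contains either round 1 or a round in which the learner switches. The chain rule therefore gives
$$\frac18\le\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)=\frac{\epsilon^2}{2\sigma^2}\,\mathbb E_0\#\{t:e_t\ne e_{\rho(t)}\}\le\frac{\epsilon^2h}{2\sigma^2}\,(1+\mathbb E_0S_T).$$
Substituting $\epsilon$ and $\sigma$ yields $1+\mathbb E_0S_T\ge T^2/(2^{15}h^2R^2)$. This is an average over the walk, so some realization of the walk satisfies the same bound. On that sequence arm 1 is best in every round, and hence $\mathrm{Reg}\ge\mathbb E S_T$. ∎
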